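# The Limits of Filtered Fine-Tuning: Coverage Exponents for Log-Linear Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

TailSFT (Malladi et al., 2026) drops the demonstrations whose loss has fallen most since initialization. Its supporting theorem shows that a related threshold rule, *offset filtering*, can be tuned to match or beat standard supervised fine-tuning (SFT) in a tabular model. We determine how far this advantage extends when the model must generalize. We study ridge-regularized log-linear policies of any dimension, trained on $n$ equal-length demonstrations. The demonstrations come from the base model conditioned on a linear verifier with a margin. All rates are worst-case coverage errors, up to logarithms.

Tuned SFT has rate exactly $n^{-2/3}$. If the base model's success rate is nearly the same on all prompts, offset filtering attains the optimal rate $n^{-1}$. If success rates range over a polynomial in $n$, no filter whose weights are nondecreasing in the current loss improves on SFT, even with access to the initial loss and tuning in hindsight. The rank-based rule that TailSFT implements is polynomially worse than SFT. When $k\ge1$ sequences are dropped from each batch of a fixed size, its rate is exactly $n^{-1/2}$ for nearly equal success rates. It is exactly $n^{-1/(2k+2)}$ once they may differ by a sufficiently large constant factor.

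| Objective | Similar difficulty ($\kappa<N$) | Mixed difficulty ($\kappa\ge 4N$) |
|---|:-:|:-:|
| Standard SFT | $2/3$ | $2/3$ |
| Absolute filtering | $2/3$ | $2/3$ |
| Offset filtering | $1$ | $2/3$ |
| TailSFT, $k\ge1$ dropped per batch | $1/2$ | $1/(2k+2)$ |

**Table 1: Exact coverage exponents for ridge-regularized log-linear policies.** An entry $r$ means worst-case coverage error $\widetilde\Theta(n^{-r})$ at scale $N$ under the best tuning. The base model's success rates on different prompts differ by at most a factor $\kappa$.

## 1 Introduction

Reinforcement learning needs an initialization that can sample correct responses. The coverage profile of Chen et al. (2026) measures this property, and Malladi et al. (2026) propose to improve it by filtering during SFT. Their algorithm, TailSFT, ranks each batch by loss decrease relative to the base model and discards the most improved sequences.

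They support this design with a theorem about *expert conditioning*, in which demonstrations come from the base model conditioned on being correct. The theorem concerns one prompt, an unrestricted policy and a threshold version of the filter. Its baseline is the empirical distribution of the data.

Three issues therefore remain. The gain is not quantified, and might vanish against a regularized baseline. Loss decreases on different prompts need not be comparable, since a hard prompt has more room to improve. Finally, ranking a batch may behave differently from applying a threshold. We ask:

> *When a model must generalize across prompts, how much can loss-based filtering improve on well-tuned SFT?*

**Contributions.** We answer this question for ridge-regularized log-linear policies under expert conditioning with a margin. Rates are worst-case and omit logarithms.

1. We prove a lower bound for all monotone loss-based filters at once (Theorem 3.1). For each large $n$ there is an instance, with success rates between $n^{-O(1)}$ and $1/2$, on which all of them have error at least $n^{-2/3}$. We also prove that tuned SFT attains this rate.
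2. We show that the advantage of offset filtering is polynomial when success rates are similar. It attains the optimal rate $n^{-1}$, while no monotone filter of the current loss alone beats $n^{-2/3}$.
3. We determine the exponents of TailSFT's rank-based objective for equal-length responses and fixed batch parameters (Theorem 3.2). In both regimes of Table 1 they are worse than that of SFT.

**Broader outlook.** A filter needs to know whether a response is already covered. The offset loss reveals this only up to the base model's success rate on the prompt. If that rate is known within a factor less than the coverage scale $N$, prompt-dependent thresholds restore the rate $n^{-1}$ in our model (Theorem B.1).

## 2 Preliminaries on Coverage

**Notation and setting.** Prompts are drawn from $\mu$, responses lie in a finite set $\mathcal Y$, and $\pi_0$ is the base model. Prompt $x$ has a set $S_x$ of correct responses and a *success rate* $p_x=\pi_0(S_x\mid x)$. The expert is
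$$\pi^\star(y\mid x)=\pi_0(y\mid x)\mathbf 1\{y\in S_x\}/p_x .$$
We observe $n$ independent pairs with $x_i\sim\mu$ and $y_i\sim\pi^\star(\cdot\mid x_i)$. We fit
$$\pi_\theta(y\mid x)\propto\pi_0(y\mid x)e^{\langle\theta,\phi(x,y)\rangle},\qquad \|\phi(x,y)-\phi(x,y')\|\le1,$$
where $\theta\in\mathbb R^d$ and $d$ is unrestricted.

An instance has *margin* $\Delta$ if, for some unit vector $u$ and every $x$, the score $\langle u,\phi(x,\cdot)\rangle$ is constant on $S_x$ and at least $\Delta$ smaller elsewhere. Let $\mathcal I(p,\kappa,\Delta)$ be the class of instances with margin $\Delta$ and $p\le p_x\le\kappa p$ for all $x$.

**The coverage profile.** The coverage error at scale $N$ is
$$\operatorname{Cov}_N(\theta)=\Pr_{x\sim\mu,\;y\sim\pi^\star(\cdot\mid x)}\left[\frac{\pi^\star(y\mid x)}{\pi_\theta(y\mid x)}\ge N\right].$$
Unless stated otherwise, $N\ge2$, $0<p\le1/(32N^2)$, $0<\Delta\le1/4$ and $\kappa\ge1$ are fixed as $n\to\infty$.

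**Definition 2.1 (Coverage exponent).** An objective has exponent $r$ on a class if, for some $C$ and all large $n$, both of the following hold.

- Some choice of hyperparameters gives $\operatorname{Cov}_N\le n^{-r}\log^Cn$ with probability at least $0.9$ on every instance in the class.
- On some instance in the class, with probability at least $0.9$, all choices of hyperparameters simultaneously give $\operatorname{Cov}_N\ge n^{-r}\log^{-C}n$.

The lower bound thus holds even for an oracle that tunes on the true coverage.

## 3 Coverage Exponents of Filtered Fine-Tuning

### 3.1 The Objectives

Let $\ell_i(\theta)=-\log\pi_\theta(y_i\mid x_i)$, and let $m_i(\theta)=\ell_i(\theta)-\ell_i(0)$ be the offset loss. Each method minimizes
$$L(\theta)+\frac{\|\theta\|^2}{2\eta},\qquad \eta>0,$$
where the penalty is weight decay toward the base model. Malladi et al. analyze the losses
$$L_{\rm ERM}=\sum_i\ell_i,\qquad L_{\rm ABS}=\sum_i[\ell_i+\log\alpha]_+,\qquad L_{\rm OFF}=\sum_i[m_i+\log\beta]_+ .$$
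These are standard SFT, absolute filtering and offset filtering. Setting $\alpha=1$ gives standard SFT, and we read $\beta=\infty$ the same way.

Their algorithm instead draws a batch of $B$ examples and drops the $k$ with the smallest offset losses. We fix $1\le k<B$, draw batches with replacement, and assume responses have equal length. The update is then, up to scale, a stochastic subgradient step on
$$L_{\rm Tail}=n\,\mathbb E_{\rm batch}\big[\text{mean of the $B-k$ largest }m_i\text{ in the batch}\big].$$

Our main lower bound applies to a much larger family.

**Definition 3.1 (Monotone solution).** A vector $\theta$ is a monotone solution if there are weights $\lambda_i\ge0$ with
$$\theta=-\sum_i\lambda_i\nabla\ell_i(\theta),\qquad \ell_i(\theta)<\ell_j(\theta)\ \Longrightarrow\ \lambda_i\le\lambda_j .$$

The weights may depend arbitrarily on the sample and the instance. Any symmetric, convex, nondecreasing function of $(\ell_1,\dots,\ell_n)$ yields a monotone solution, because its subgradients are ordered like its arguments. This includes standard SFT, absolute filtering and quantile filtering.

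If $\pi_0$ is uniform, all initial losses are equal. The definition then also includes offset filtering, TailSFT, and every rule that uses the initial and current losses and is nondecreasing in the latter.

### 3.2 Warm-Up: The Tabular Model

The original theorem concerns one prompt with correct set $S$, where $\pi_{\rm ERM}$ is the empirical distribution. If $N>1/\pi_0(S)$, the base model already has zero coverage error. Below that scale, the gain from filtering is exponentially small in $N$.

**Proposition 3.1.** In the tabular model of Malladi et al., if $1<N<1/\pi_0(S)$, then
$$\mathbb E\Big[\operatorname{Cov}_N(\pi_{\rm ERM})-\inf_\beta\operatorname{Cov}_N(\pi_{{\rm OFF},\beta})\Big]\le Ne^{1-N}.$$

**Proof.** Their Lemmas B.1 and B.2 give $\pi_{{\rm OFF},\beta}(y)\le\pi_0(y)$ for every unobserved $y$. So both methods miss every unobserved correct response. ERM misses an observed response only if its count $X$ satisfies $1\le X\le \mathbb EX/N$. This requires $\mathbb EX\ge N$, and the Chernoff bound then gives probability at most $e^{-(N-1-\log N)}$. ∎

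At $N=16$ the bound is below $5\times10^{-6}$.

### 3.3 Theoretical Analysis

With shared parameters, the methods differ in their exponents.

**Theorem 3.1 (Informal).** For each large $n$, there are two instances with margin $1/4$ on which, with probability $1-o(1)$, every monotone solution has
$$\operatorname{Cov}_N\ge \frac{n^{-2/3}}{5\log^2n}.$$

1. In the first, $\pi_0$ is uniform and $p_x\ge n^{-O(1)}$. Tuned SFT has error $\widetilde O(n^{-2/3})$ on every such instance, so no monotone filter improves its exponent.
2. In the second, $p_x\equiv p$. Offset filtering has error $O(1/n)$ on every such instance.

**Theorem 3.2.** On $\mathcal I(p,\kappa,\Delta)$, the four objectives of Section 3.1 have the exponents in Table 1.

Both follow from Theorems B.1 and C.1, which give the full statements. The intuition is as follows.

*Why $2/3$.* A group of $K$ examples with its own feature acquires a fitted logit with bias of order $1/K$. About $K^2$ such groups can push a weakly shared parameter by a constant. That push overrides $K$ examples which depend strongly on the parameter. So $n\approx K^3$ samples produce error $K/n\approx n^{-2/3}$.

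*Why filtering does not help.* Weights below $1/K$ leave a rare prompt unlearned, and weights above a constant cause memorization. A monotone weight function confined to this range is nearly constant on one of $O(\log n)$ windows of loss values. In that window it has the same bias as SFT.

*Why ranking hurts.* A demonstration in a rare style has a larger gradient, so the model memorizes it faster. TailSFT reads this as progress and discounts it. Shared parameters then drift toward the common style. Hard prompts resist the drift least, because covering them requires a large loss decrease, which puts them at the bottom of the ranking.

**Connections to prior work.** The expert-conditioning model and the objectives come from Malladi et al. (2026), whose theorem gives no rates. Chen et al. (2026) prove dimension-free coverage bounds of worst-case order $n^{-1/2}$ for maximum likelihood in autoregressive linear models. Our SFT bound improves this exponent in the one-step case by tuning a ridge penalty.

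The direct coverage optimization loss $-\log(1-(1-e^{-\ell})^K)$ of Chen, Raventós, et al. (2025) has derivative $K/\sum_{j=0}^{K-1}(1-e^{-\ell})^{-j}$. This is nondecreasing, so Theorem 3.1 applies to it. Kawaguchi and Lu (2020) showed that keeping the largest losses in each batch optimizes a rank-weighted risk. Our $n^{-2/3}$ construction uses the incidental-parameter effect of Neyman and Scott (1948). See Appendix A for further discussion.

## 4 Discussion

In our model, filtering relative to the base model can improve the coverage rate from $n^{-2/3}$ to $n^{-1}$, and no method can do better. The improvement is lost when success rates differ by a factor $4N$. Replacing the threshold by a batch rank reverses it.

These are asymptotic worst-case results about regularized minimizers, and the hard instances depend on $n$. They do not contradict the experiments of Malladi et al., and they do not describe finite training runs or length normalization. We leave open the exponents of offset filtering and TailSFT for $N\le\kappa<4N$. We also leave open whether the bound for all monotone offset filters persists at constant $\kappa$.

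## References

- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. Ash, A. Krishnamurthy, and D. Foster. The coverage principle: How pre-training enables post-training. *ICLR*, 2026.
- F. Chen, A. Raventós, N. Cheng, S. Ganguli, and S. Druckmann. Rethinking fine-tuning when scaling test-time compute. *NeurIPS*, 2025.
- I. Hounie, I. Boero, and A. Ribeiro. Every sample counts: Supervised fine-tuning of language models with pointwise constraints. arXiv:2607.08968, 2026.
- A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, and D. Foster. A theory of policy optimization in post-training. arXiv:2611.14467, 2026.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
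- K. Kawaguchi and H. Lu. Ordered SGD. *AISTATS*, 2020.
- S. Malladi, S. Jelassi, D. Foster, J. Ash, and A. Krishnamurthy. TailSFT: Filtered fine-tuning improves post-training performance. arXiv:2608.25756, 2026.
- J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- V. Spokoiny. Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227, 2024.
- N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 2000.
- R. Zhai, C. Dan, Z. Kolter, and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.

## A Additional Related Work

**Reweighting and post-training.** Zhai et al. (2023) show that a broad family of reweighting schemes reaches nearly the same solutions as ERM in overparameterized models. Our filters can reach very different solutions, and we bound the coverage of all of them. Hounie et al. (2026) fine-tune under per-example constraints. Joshi et al. (2025) show that maximum likelihood can fail for arbitrary correct demonstrators, whereas our expert lies in the closure of the model class. Huang et al. (2026) study coverage loss during reinforcement learning.

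**Techniques.** The offset bound adapts the leave-one-out analysis of support vector machines (Vapnik and Chapelle, 2000). The SFT bound uses fast rates for smooth losses (Srebro et al., 2010) and a Newton expansion in the style of Bach (2010) and Spokoiny (2024). The TailSFT bound uses uniform stability (Bousquet and Elisseeff, 2002).

## B Theoretical Analysis: Upper Bounds

**Theorem B.1.** Let $R=\Delta^{-1}\log(2n/p)$. On every instance in $\mathcal I(p,\kappa,\Delta)$:

1. **Offset filtering.** Let $\eta\ge\tau>0$, and use thresholds $\beta_x$ with $e^\tau/N\le\beta_xp_x\le e^{-2\tau}$. Then
$$\mathbb E\operatorname{Cov}_N\le\frac{\log^2(1+1/(p\tau))}{4\Delta^2\tau^2n}.$$
If $\kappa<N$, the single threshold $\beta=e^\tau/(Np)$ qualifies with $\tau=\frac13\log(N/\kappa)$.
2. **Standard SFT.** There are absolute constants $c,C$ such that $\eta=c(nR^4)^{-1/3}$ gives $\operatorname{Cov}_N\le CR^{10/3}n^{-2/3}$ with probability at least $0.9$.
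3. **TailSFT.** With $\eta=R/\sqrt n$, we have $\mathbb E\operatorname{Cov}_N=O(\eta^{1/(k+1)})$. If $\kappa<N$, then $\mathbb E\operatorname{Cov}_N=O(\eta)$.

Claims 1 and 2 also hold when $p$ and $\kappa$ depend on $n$.

### B.1 Proof of Theorem B.1

The map $\theta\mapsto-\log\pi_\theta(y\mid x)$ has gradient $\mathbb E_{\pi_\theta}\phi-\phi(x,y)$, and its Hessian is the covariance of $\phi$ under $\pi_\theta$. So it is convex, 1-Lipschitz and 1-smooth. The margin gives
$$\log\frac{\pi^\star(y\mid x)}{\pi_{tu}(y\mid x)}\le \frac{e^{-t\Delta}}p\qquad(y\in S_x,\ t\ge0).\tag{1}$$
At $t=R$ the right side is $1/(2n)$. Write $D_x(\theta)=\mathrm{KL}(\pi^\star(\cdot\mid x)\,\|\,\pi_\theta(\cdot\mid x))$.

**Lemma B.1 (From KL to coverage).** For every $x$ and $\tau>0$,
$$\Pr_{y\sim\pi^\star}[\log(\pi^\star/\pi_\theta)\ge\tau]\le \frac{D_x(\theta)}{\tau-1+e^{-\tau}}.$$

**Proof.** Let $r=\log(\pi^\star/\pi_\theta)$. Since $\mathbb Ee^{-r}\le1$, we have $\mathbb E[r-1+e^{-r}]\le D_x(\theta)$. The integrand is nonnegative, and increasing for $r\ge0$. Apply Markov's inequality. ∎

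**Lemma B.2 (Rank weights).** Define
$$W(t)=\frac{\mathbb E[\mathrm{Bin}(B,t)-k]_+}{B-k},\qquad w_j=n\Big(W\big(\tfrac jn\big)-W\big(\tfrac{j-1}n\big)\Big).$$

1. $L_{\rm Tail}=\sum_jw_jm_{(j)}$, where $m_{(1)}\le\dots\le m_{(n)}$. This is the maximum over all assignments of the weights $w_j$ to examples.
2. $W$ is strictly convex, $0\le w_j\le B$, $\sum_jw_j=n$, and $t^{k+1}/B\le W(t)\le\binom B{k+1}t^{k+1}$.
3. Replacing one example moves the regularized minimizer by at most $2B\eta$.

**Proof.** The number of retained draws among the $j$ lowest examples is $[\mathrm{Bin}(B,j/n)-k]_+$, which gives the formula in part 1. The derivative
$$W'(t)=\tfrac B{B-k}\Pr[\mathrm{Bin}(B-1,t)\ge k]$$
is strictly increasing and at most $B$. The rearrangement inequality completes part 1. For part 2, note also that $W(1)=1$, and that $W(t)$ lies between $1/B$ and $1$ times $\Pr[\mathrm{Bin}(B,t)\ge k+1]$.

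For part 3, write $L_{\rm Tail}$ as a nonnegative combination of the functions "sum of the $j$ largest entries". The coefficients sum to $w_n\le B$. Each such function is $\max(m_1,m')$ plus a term not involving example 1, where $m'$ is the $j$th largest other entry ($-\infty$ if $j=n$). So replacing example 1 changes the objective by a $2B$-Lipschitz function. The objective is $1/\eta$-strongly convex, which gives the claim. ∎

**Proof of Claim 1.** Let $R_0=\Delta^{-1}\log(1+1/(p\tau))$ and $\theta^\circ=R_0u$. By (1), $m_i(\theta^\circ)+\log\beta_{x_i}\le-\tau$.

Let $\theta$ be the minimizer on $n+1$ examples. Then $\theta=-\sum_i\lambda_i\nabla m_i(\theta)$ with $\lambda_i\in[0,\eta]$. The quantity $m_i(\theta)+\log\beta_{x_i}$ is nonnegative if $\lambda_i>0$ and nonpositive if $\lambda_i<\eta$. By convexity,
$$\tau\sum_i\lambda_i\le\sum_i\lambda_i\big(m_i(\theta)-m_i(\theta^\circ)\big)\le\langle\theta,\theta^\circ-\theta\rangle\le R_0^2/4 .$$
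So at most $R_0^2/(4\tau^2)$ examples have $\lambda_i\ge\tau$.

Suppose $\lambda_i<\tau$, and let $\theta^{-i}$ be the minimizer without example $i$. Strong convexity gives $\|\theta^{-i}-\theta\|\le\lambda_i$, so $m_i(\theta^{-i})+\log\beta_{x_i}<\tau$. Hence
$$\frac{\pi^\star(y_i\mid x_i)}{\pi_{\theta^{-i}}(y_i\mid x_i)}<\frac{e^\tau}{\beta_{x_i}p_{x_i}}\le N .$$
By exchangeability, $\mathbb E\operatorname{Cov}_N\le R_0^2/(4\tau^2(n+1))$. ∎

**Proof of Claim 2.** We may assume $R^2\le n$, since otherwise the bound is trivial. Then $\eta\le1$, and $v:=9R^2\eta\le9c$ is small when $c$ is small.

Let $\xi_i=\phi(x_i,y_i)-\mathbb E_{\pi^\star}\phi(x_i,\cdot)$. Up to a constant, the objective is
$$F(\theta)=\bar F(\theta)-\Big\langle\theta,\sum_i\xi_i\Big\rangle,\qquad \bar F(\theta)=\sum_iD_{x_i}(\theta)+\frac{\|\theta\|^2}{2\eta}.$$
Let $\hat\theta$ and $\bar\theta$ minimize $F$ and $\bar F$, respectively.

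*Step 1: the noiseless solution.* Comparison with $Ru$ gives $\sum_iD_{x_i}(\bar\theta)\le2R^2/\eta$. The same bound holds with $n+1$ prompts. In that problem, deleting prompt $i$ moves the minimizer by at most $\eta\|\nabla D_{x_i}\|$.

Since $D_{x_i}$ is nonnegative and 1-smooth, $\|\nabla D_{x_i}\|^2\le2D_{x_i}$. So the deletion multiplies $D_{x_i}$ by at most $(1+\eta)^2\le4$. For a fresh prompt $x$, exchangeability gives
$$\mathbb ED_x(\bar\theta)\le 8R^2/(\eta n).\tag{2}$$

*Step 2: the linear noise.* Condition on the prompts. Let $H=\nabla^2\bar F(\bar\theta)$ and $Z=H^{-1}\sum_i\xi_i$. For $\|a\|\le1$, put $a'=H^{-1}a$, so that $\|a'\|\le\eta$ and $a'^\top Ha'\le\eta$. Split responses according to whether $\pi^\star<e\,\pi_{\bar\theta}$, and apply Lemma B.1 with $\tau=1$:
$$\sum_i\operatorname{Var}\langle a',\xi_i\rangle\le e\,a'^\top Ha'+e\eta^2\sum_iD_{x_i}(\bar\theta)\le v .$$
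The variables $\langle a',\xi_i\rangle$ are independent, centered, and bounded by $\eta\le\sqrt v$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbb E\exp(|\langle a,Z\rangle|/\sqrt v)\le2e$.

For any fixed prompt $x$, put
$$P=\pi_{\bar\theta}(\cdot\mid x),\qquad h(y)=\langle Z,\phi(x,y)-\mathbb E_P\phi\rangle,\qquad \psi=\log\mathbb E_Pe^h .$$
With $\tilde\theta=\bar\theta+Z$, we have $\pi_{\tilde\theta}=Pe^{h-\psi}$. Also $0\le\psi\le\mathbb E_P[h^2e^{|h|}]$. For each fixed $q\ge1$ and small enough $v$, the exponential moment bound and Jensen's inequality give, uniformly in $x$ and $y$,
$$\|h(y)\|_q=O(\sqrt v),\qquad\|\psi\|_q=O(v),\qquad\|e^{|h(y)|}\|_q+\|e^\psi\|_q=O(1).\tag{3}$$
These norms are over $Z$.

*Step 3: the remainder.* Use a subscript $i$ for prompt $x_i$, and let $\varrho_i=e^{h_i-\psi_i}-1-h_i$. Then $\mathbb E_{P_i}\varrho_i=0$, and
$$\nabla F(\tilde\theta)=\nabla\bar F(\tilde\theta)-\nabla\bar F(\bar\theta)-HZ=\sum_i\mathbb E_{P_i}[\varrho_i\phi].$$
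Let $\Gamma=\sum_i\mathbb E_{P_i}[\varrho_i^2e^{\psi_i-h_i}]$. Since $|\varrho|\le\psi+(h-\psi)^2e^{|h|+\psi}$, Hölder's inequality and (3) give $\mathbb E\Gamma=O(nv^2)$.

Take any $a$ with $\|a\|=1/6$, and let $V=\sum_i\operatorname{Var}_{\pi_{\tilde\theta}(\cdot\mid x_i)}\langle a,\phi\rangle$. By Cauchy–Schwarz,
$$|\langle\nabla F(\tilde\theta),a\rangle|\le\sqrt{\Gamma V}\le V/e+\Gamma .$$
On the segment from $\tilde\theta$ to $\tilde\theta+a$, every probability stays above $1/e$ times its starting value. Hence so does every variance. Integrating the Hessian gives
$$\langle\nabla F(\tilde\theta+a),a\rangle\ge\frac1{36\eta}-\Gamma .$$
By convexity, $\|\hat\theta-\tilde\theta\|\le1/6$ whenever $\Gamma<1/(36\eta)$. This fails with probability $O(n\eta v^2)=O(c^3)$, which is below $1/20$ for small $c$.

*Step 4: coverage.* On this event,
$$\log\frac{\pi^\star}{\pi_{\hat\theta}}\le\log\frac{\pi^\star}{\pi_{\bar\theta}}+|h|+\psi+\frac16 .$$
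Since $\log N>4/6$, an uncovered response has one of the first three terms at least $1/6$. By (2), (3) and Lemma B.1, such responses have expected mass $O(R^2/(\eta n)+v^2)=O(R^{10/3}n^{-2/3})$. Markov's inequality finishes the proof. ∎

**Proof of Claim 3.** Condition on the prompts, and index them so that $p_{x_1}\le\dots\le p_{x_n}$. At the minimizer $\hat\theta$, put
$$r_i=m_i-\log p_{x_i}=\log\frac{\pi^\star(y_i\mid x_i)}{\pi_{\hat\theta}(y_i\mid x_i)},\qquad Q=L_{\rm Tail}(\hat\theta)-\sum_iw_im_i\ge0 .$$
Comparison with $Ru$ gives $Q+\sum_iw_ir_i\le1+R^2/(2\eta)=O(n\eta)$.

Resampling $y_i$ moves $\hat\theta$ by at most $2B\eta$, so $\mathbb Er_i\ge\mathbb ED_{x_i}(\hat\theta)-2B\eta$. For fixed $\tau>0$ and large $n$, the same resampling and Lemma B.1 give $\Pr[r_i\ge\tau]=O(\mathbb ED_{x_i}(\hat\theta))$. Therefore
$$\mathbb EQ+\sum_iw_i\Pr[r_i\ge\tau]=O(n\eta).\tag{4}$$
Resampling a whole example shows that $\mathbb E\operatorname{Cov}_N$ is at most the unconditional expected fraction of indices with $r_i\ge\log N-\tau$. Call these indices *bad*.

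For general $\kappa$, take $\tau=\frac12\log N$. A fraction $t$ of the indices has total weight at least $nW(t)\ge nt^{k+1}/B$. By (4) and Jensen's inequality, the expected bad fraction is $O(\eta^{1/(k+1)})$.

For $\kappa<N$, take $\tau=\frac13\log(N/\kappa)$. The weights with $i>n/3$ are bounded below. So in expectation only $O(n\eta)$ of these indices have $r_i\ge\tau$. Pair each $i\le n/3$ with $i'=n+1-i$. Swapping the weights in every pair with $m_i>m_{i'}$ shows that
$$Q\ge\big(W'(2/3)-W'(1/3)\big)\sum_{i\le n/3}[m_i-m_{i'}]_+ .$$
If $i$ is bad and $r_{i'}<\tau$, then $m_i-m_{i'}\ge\log N-2\tau-\log\kappa=\tau$. By (4), the expected number of bad indices is $O(n\eta)$. ∎

## C Theoretical Analysis: Lower Bounds

**Theorem C.1.** Let $\epsilon_n=n^{-2/3}/(5\log^2n)$. For all large $n$, the following instances exist. The conclusions of Claims 1–3 hold with probability $1-o(1)$.

1. **All monotone filters.** There is an instance with margin $1/4$, uniform $\pi_0$ and $n^{-O(1)}\le p_x\le1/2$ on which every monotone solution has $\operatorname{Cov}_N\ge\epsilon_n$. The same conclusion holds on an instance in $\mathcal I(p,1,\Delta)$.
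2. **Offset filtering.** On an instance in $\mathcal I(p,4N,\Delta)$, offset filtering has $\operatorname{Cov}_N\ge\epsilon_n$ for all $\beta$ and $\eta$.
3. **TailSFT.** On an instance in $\mathcal I(p,1,\Delta)$, TailSFT has $\operatorname{Cov}_N\ge\frac14(\sqrt n\log n)^{-1}$ for all $\eta$. On an instance in $\mathcal I(p,4N,\Delta)$, it has $\operatorname{Cov}_N\ge\frac14(\sqrt n\log n)^{-1/(k+1)}$ for all $\eta$.
4. **All learners.** Every learner has $\operatorname{Cov}_N\ge1/(10n)$ with probability at least $3/4$ on some instance in $\mathcal I(p,1,\Delta)$. For offset filtering, this holds with probability at least $0.9$ for all $\beta$ and $\eta$ simultaneously.

### C.1 Proof of Theorem C.1

We first describe the prompts used in Claims 1–3. We then prove one lemma about memorization and one about bias, and finally establish the claims.

**Two-bit prompts.** Each response has a correctness bit $\mathbf 1\{y\in S_x\}$ and a *style* bit $b$. Under $\pi_0$ these are independent, with means $p_x$ and $1/4$. The features are
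$$\phi(x,y)=\mathbf 1\{y\in S_x\}\,e(x)+b\,\varphi(x).$$
The *correctness direction* $e(x)$ is one of at most three orthonormal vectors. The *style vector* $\varphi(x)$ is orthogonal to all three and has norm at most $\sqrt2$.

Halving these features meets our normalization and leaves margin at least $1/(2\sqrt3)>1/4$. It only multiplies $\eta$ and the weights $\lambda_i$ by 4, so we work with the unhalved features.

Define $U_x=\langle\theta,e(x)\rangle$, $t_x=\langle\theta,\varphi(x)\rangle$, $\zeta_x=-\log\pi_\theta(S_x\mid x)\ge0$, and
$$\sigma(t)=\frac{e^t}{3+e^t},\qquad g_b(t)=\log\frac{3+e^t}4-bt\ \ge-\log4 .$$
The bits remain independent under $\pi_\theta$. A correct response with style $b$ satisfies
$$\log(\pi^\star/\pi_\theta)=\zeta_x+g_b(t_x).\tag{5}$$
Every solution we consider has the form
$$\theta=\sum_i\lambda_i\Big[(1-e^{-\zeta_{x_i}})\,e(x_i)+(b_i-\sigma(t_{x_i}))\,\varphi(x_i)\Big],\qquad\lambda_i\ge0.\tag{6}$$
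In particular $U_x\ge0$, so $\pi_\theta(S_x\mid x)\le p_xe^{U_x}$.

Call $x$ *covered* if (5) is below $\log N$ for both styles. An uncovered prompt contributes at least $\mu(x)/4$ to $\operatorname{Cov}_N$. Let $\Lambda=\log(4N)$. Since $\max_bg_b(t)\ge\max(0,|t|-\log4)$, every covered prompt satisfies
$$|t_x|\le\Lambda,\qquad e^{-U_x}<Np_x .\tag{7}$$
If also $p_x\le1/(8N)$, then $U_x>2$.

Each instance contains a *memorization block*. It consists of $n$ prompts of mass $1/(4n)$, each with its own unit style vector orthogonal to all others. Let $A=\Lambda/\sigma(-\Lambda)$.

**Lemma C.1 (Memorization).** With probability $1-o(1)$, every solution of (6) has one of two properties. Either the memorization block contributes at least $1/256$ to $\operatorname{Cov}_N$, or at least $n/16$ of its examples have $\lambda_i\le A$.

**Proof.** Count the style-0 examples in the block whose prompt appears only once. The expected count is $\frac{3n}{16}(1-\frac1{4n})^{n-1}\ge\frac{9n}{64}$. By McDiarmid's inequality, the count is at least $n/8$ with probability $1-o(1)$.

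For such an example, (6) gives $t_{x_i}=-\lambda_i\sigma(t_{x_i})$. If its prompt is covered, then $\lambda_i\le A$ by (7). If $n/16$ of these prompts are uncovered, they contribute at least $1/256$. ∎

Let $f(z)=140z^3(1-z)^3\mathbf 1_{[0,1]}(z)$, a twice continuously differentiable density.

**Lemma C.2 (Bias under nearly constant weights).** There are absolute constants $\varepsilon\in(0,1/4]$ and $c_0>0$ such that the following holds for large $K$. Let $\omega:\mathbb R\to[1,1+\varepsilon]$ be continuous and nondecreasing. Let $z_i\sim f$ and $b_i\sim\mathrm{Ber}(1/4)$ be independent for $i\le n'$, where $K/2\le n'\le2K$. Put
$$\chi_i(t)=\omega\big(z_i+g_{b_i}(t)\big)\big(b_i-\sigma(t)\big),\qquad \Phi(t)=t-\frac1K\sum_i\chi_i(t).$$
Then $\Phi(t)-t$ is nondecreasing, and $\Phi$ has a unique root $T$. Replacing one pair $(z_i,b_i)$ moves $T$ by at most $4/K$. Moreover, $\mathbb ET\le-c_0/K$.

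**Proof.** The functions $g_0$ and $\sigma$ increase, and $g_1$ decreases. So each $\chi_i$ is nonincreasing. As $\chi_i$ is continuous and $|\chi_i|\le2$, all statements but the last follow. Below, $c$ and $C$ denote absolute constants that do not depend on $\varepsilon$.

Write $\chi_i(t)=b_i-\sigma(t)+\nu_i(t)$. The function $\nu_i$ has the same form as $\chi_i$, with weight $\omega-1\ge0$, so it too is nonincreasing. Its mean is
$$\bar\nu(t)=\tfrac14(1-\sigma(t))\,\Omega(g_1(t))-\tfrac34\sigma(t)\,\Omega(g_0(t)),\qquad \Omega(a)=\int(\omega(z)-1)f(z-a)\,dz .$$
Differentiating $f$ under the integral gives $|\Omega|,|\Omega'|,|\Omega''|\le C\varepsilon$. Hence $|\bar\nu'|,|\bar\nu''|\le C\varepsilon$. Also $\bar\nu(0)=0$ and $\bar\nu'(0)\le0$.

We need two moment bounds. Since $|T|\le|\Phi(0)|$ and the $\chi_i(0)$ are centered, $\mathbb E|T|^3\le CK^{-3/2}$. Next, $T\ge K^{-1/2}$ exactly when $\sum_i\chi_i(K^{-1/2})\ge\sqrt K$. These summands have mean at least $-CK^{-1/2}$ and variance at least $3/16$. By the Berry–Esseen theorem the event has probability at least $c$, so $\mathbb ET^2\ge c/K$.

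Let $T'$ be the root after resampling the first pair. It has the law of $T$, is independent of $\nu_1$, and satisfies $T\ge T'-4/K$. Therefore
$$\mathbb E\nu_1(T)\le\mathbb E\bar\nu(T'-4/K)\le\bar\nu'(0)\,\mathbb ET+C\varepsilon\big(\mathbb ET^2+1/K\big).$$
Taylor's theorem gives $\sigma(t)\ge\frac14+\frac3{16}t+\frac3{64}t^2-|t|^3$. Taking expectations in $\Phi(T)=0$ now yields
$$\Big(\frac K{n'}+\frac3{16}-\bar\nu'(0)\Big)\mathbb ET\le-\Big(\frac3{64}-C\varepsilon\Big)\mathbb ET^2+\frac{C\varepsilon}K+CK^{-3/2}.$$
The coefficient on the left lies in $[1/2,C]$. Choose $\varepsilon$ small, and then $K$ large. ∎

**Proof of Claim 1.** *Step 1: the instances.* Set
$$K=\Big\lfloor \frac{n^{1/3}}{\log^2n}\Big\rfloor,\qquad G=\lceil K^2\log^2K\rceil,\qquad\delta=\frac1{\lceil K\log K\rceil},\qquad\eta_l=\frac{(1+\varepsilon/3)^l}K .$$
Let $J=O(\log n)$ be the least integer with $\eta_J>A$, and let $v_j=3\log n+6j$. The prompts are as follows.

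- There is a memorization block, with $|S_x|=4\lceil e^{v_J+6}\rceil$.
- For each $1\le j\le J$ and $0\le l<J$, block $(j,l)$ has its own orthonormal style directions $e_0,\dots,e_G$. It contains $G$ *groups* and one *probe*, each of mass $K/n$.
  - A prompt in group $\gamma$ has a label $z\sim f$, style vector $(\eta_lK)^{-1/2}e_\gamma+\delta e_0$, and $|S_x|=4\lceil e^{v_j+z}/4\rceil$.
  - The probe is a single prompt with style vector $e_0$ and $|S_x|=4$.
- An *anchor* prompt has mass $K/n$, and a *filler* prompt has the remaining mass. Both have $\varphi=0$ and $|S_x|=4$.

The anchor and filler each have their own correctness direction, and all other prompts share the third. Since $J^2GK=o(n)$, the filler has mass at least $1/2$.

Let $|\mathcal Y|=2\max_x|S_x|=n^{O(1)}$. A quarter of $S_x$ and a quarter of its complement have style 1. In the first instance, $\pi_0$ is uniform. In the second, it spreads mass $p$ uniformly on $S_x$ and mass $1-p$ uniformly on the complement. In both,
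$$\ell_i=\log|S_{x_i}|+\zeta_{x_i}+g_{b_i}(t_{x_i}).$$

*Step 2: a good event.* Let $\mathcal W$ be the set of continuous nondecreasing functions $\mathbb R\to[1,1+\varepsilon]$ that take values in $1+\delta\mathbb Z$ on the grid $\delta\mathbb Z$, are linear between grid points, and are constant on each side of $[-3,3]$. Counting monotone sequences gives $|\mathcal W|=e^{O(K\log K)}$.

With probability $1-o(1)$, Lemma C.1 and the following statements all hold.

- The anchor and each probe appear at most $2K$ times.
- Each group has between $K/2$ and $2K$ examples. Its ratio of style-1 to style-0 examples lies in $[1/6,2/3]$.
- For every block and every $\omega'\in\mathcal W$, the roots $T_\gamma$ that Lemma C.2 assigns to the groups satisfy
$$\sum_\gamma T_\gamma\le-\frac{c_0G}{2K}.\tag{8}$$

The first two are Chernoff bounds. For the third, condition on group memberships. The sum depends on at most $2KG$ independent pairs, with bounded differences $4/K$. By McDiarmid's inequality, (8) fails with probability at most $e^{-cG/K}\le e^{-cK\log^2K}$. A union bound over blocks and $\mathcal W$ applies.

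Fix a sample in this event and a monotone solution. Suppose that the anchor and all probes are covered, and that the memorization block contributes less than $1/256$. We derive a contradiction, which proves $\operatorname{Cov}_N\ge K/(4n)\ge\epsilon_n$.

*Step 3: a window of nearly constant weights.* In the second instance, let $\zeta$ be the common value of $\zeta_x$ on the group and memorization prompts. In the first, let $\zeta=0$. There, (7) at a probe gives $e^{-U_x}<4N/|\mathcal Y|$, so these prompts have $\zeta_x\le e^{-U_x}/p_x\le4N/n^3$. In both instances, a group example in block $(j,l)$ satisfies
$$0\le\ell_i-\zeta-v_j-z_i-g_{b_i}(t_{x_i})\le\delta.\tag{9}$$

Define $\omega(v)=\max\{\lambda_i:\ell_i\le v+\zeta\}$, with $\max\emptyset=0$. By (6) and (7), the anchor's weights sum to more than 2. So one of them is at least $1/K$, and its loss is below $\Lambda$. By Lemma C.1, some memorization example has weight at most $A$, and its loss exceeds $v_J+3+\zeta$. Hence $1/K\le\omega\le A$ on $[v_1-3,v_J+3]$.

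Since $(1+\varepsilon/3)^J>KA$, some $j$ has $\omega(v_j+3)\le(1+\varepsilon/3)\,\omega(v_j-3)$. Choose $l$ with $\eta_l\le\omega(v_j-3)<\eta_{l+1}$. Then
$$\tilde\omega(v):=\omega(v_j+v)/\eta_l\in[1,1+\varepsilon]\qquad(|v|\le3).$$
Round $\tilde\omega$ down at the grid points and interpolate. This gives $\omega'\in\mathcal W$ with
$$\omega'(v-\delta)\le\tilde\omega(v)\le\omega'(v+\delta)+\delta\qquad(|v|\le3).\tag{10}$$

*Step 4: the groups in block $(j,l)$.* Let $s=\langle\theta,e_0\rangle$. The probe is covered, so $|s|\le\Lambda$. By (6), the style logit of group $\gamma$ is $t=a_\gamma+\delta s$, where
$$a_\gamma=\frac1K\sum_{i\in\gamma}\frac{\lambda_i}{\eta_l}\big(b_i-\sigma(t)\big).$$

We first show that $|t|\le1$. If $t>1$, then $g_1(t)<0<g_0(t)$. By (9), style-1 weights are then at most $(1+\varepsilon)\eta_l$, and style-0 weights are at least $\eta_l$. The positive terms in $a_\gamma$ sum to at most $(1+\varepsilon)\cdot\frac23\cdot3e^{-t}<1$ times the magnitude of the negative terms. So $a_\gamma<0$, which contradicts $a_\gamma\ge1-\delta\Lambda$. If $t<-1$, the reverse ratio is at most $(1+\varepsilon)\cdot6\cdot e^t/3<1$, with the same consequence.

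Now (9) and (10) give
$$\frac{\lambda_i}{\eta_l}\le\omega'(z_i+g_1(t)+2\delta)+\delta\quad(b_i=1),\qquad \frac{\lambda_i}{\eta_l}\ge\omega'(z_i+g_0(t)-2\delta)\quad(b_i=0).$$
On $[-2,1]$ we have $g_0'\ge1/25$ and $g_1'\le-1/25$. With $\chi_i$ defined from $\omega'$, both styles therefore satisfy
$$\frac{\lambda_i}{\eta_l}\big(b_i-\sigma(t)\big)\le\chi_i(t-50\delta)+\delta .$$
Summing over the group gives $\Phi(t-50\delta)\le\delta s-48\delta\le\delta\Lambda$. Hence $t-50\delta\le T_\gamma+\delta\Lambda$, and $a_\gamma\le T_\gamma+(50+2\Lambda)\delta$. Since $\delta=o(1/K)$, (8) yields $\sum_\gamma a_\gamma\le-c_0G/(4K)$.

*Step 5: the probe.* Probe examples have loss below $\Lambda$, so their weights are at most $\omega(v_j-3)\le2\eta_l$. The $e_0$ coordinate of (6) gives
$$s\le\eta_lK\Big(\delta\sum_\gamma a_\gamma+4\Big)\le\eta_lK\Big(4-\frac{c_0}8\log K\Big).$$
Since $\eta_lK\ge1$, this is below $-\Lambda$ for large $n$, a contradiction. ∎

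**Proof of Claim 2.** Take the second instance of Claim 1 with success rate $4Np$. That proof needs only a success rate of at most $1/(8N)$, and the uncovered mass it finds lies outside the filler. Now lower the filler's success rate to $p$.

Suppose $\beta\le1/(Np)$. On the filler's correct responses, $\pi_\theta/\pi_0\le\max(1,\beta)$. Otherwise all its weights would vanish, and (6) would make the ratio 1. Hence $\pi^\star/\pi_\theta\ge N$ there, and $\operatorname{Cov}_N\ge1/2$.

Suppose $\beta>1/(Np)$. By (5), every example outside the filler has $\pi_\theta/\pi_0\le4/(4Np)<\beta$ for all $\theta$, so none is ever filtered. The objective separates into the filler's coordinate and the rest. On the rest, its minimizer is that of standard SFT, to which Claim 1 applies. ∎

**Proof of Claim 3.** *Step 1: the instances.* Let $\delta=n^{-1/2}$. Besides a memorization block, there are two kinds of prompts.

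- One *special* prompt has mass $\epsilon$, success rate $p$, its own correctness direction, and style vector $e_0$.
- There are $n^3$ *fresh* prompts, which share the remaining mass equally. Each has style vector $e_x+\delta e_0$, where $e_x$ is its own unit direction.

All prompts but the special one share a correctness direction and a success rate $p'$. In the first instance, $p'=p$ and $\epsilon=(\sqrt n\log n)^{-1}$. In the second, $p'=4Np$ and $\epsilon=(\sqrt n\log n)^{-1/(k+1)}$.

With probability $1-o(1)$, Lemma C.1 holds, the special prompt appears at most $2\epsilon n$ times, and no fresh prompt repeats. The numbers of fresh examples with styles 0 and 1 are $n_0=(\frac9{16}+o(1))n$ and $n_1=(\frac3{16}+o(1))n$.

Fix such a sample and any $\eta$. Suppose that $\operatorname{Cov}_N<\epsilon/4$. Then the special prompt is covered, and $s=\langle\theta,e_0\rangle$ has $|s|\le\Lambda$. All estimates below are uniform in $\eta$.

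*Step 2: the weights.* By Lemma B.2, (6) holds with $\lambda=\eta\hat w$, where $\hat w$ is an average of assignments of $(w_j)$ that respect the order of the offset losses. Two facts hold for every such assignment, and hence for $\hat w$.

- Any $tn$ examples have total weight at least $nW(t)$. Equality holds if they lie strictly below all other examples.
- If one set lies strictly below another, and both have more than $n/6$ examples, then their average weights differ by at least a constant $c_1>0$.

For the second fact, there is a $t\in[\frac16,\frac56]$ such that the lower average is at most $6(W(t)-W(t-\frac16))$ and the upper average is at least $6(W(t+\frac16)-W(t))$. Strict convexity and compactness give the gap.

The first fact and Lemma C.1 imply $\eta\le A/W(1/16)=O(1)$.

Let $E$ be the total $\hat w$-weight of the special examples. In the first instance, $E\le2B\epsilon n$. In the second, special examples have offset loss below $\log(Np)$, because their prompt is covered. By (5), all others have offset loss at least $\log(p'/4)=\log(Np)$. So $E\le nW(2\epsilon)$.

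In both instances $E=o(\sqrt n)$. By (6) and (7), $\eta E>2$. Thus $\eta\sqrt n\to\infty$, that is, $\delta=o(\eta)$.

*Step 3: the fresh examples.* The minimizer is unique. By symmetry, $\langle\theta,e_x\rangle$ takes one value $a_1$ on all style-1 fresh examples and one value $-a_0$ on all style-0 fresh examples. By (6), each style $b$ also has a common weight $\hat w^{(b)}$.

Put $t_1=a_1+\delta s$ and $t_0=a_0-\delta s$, so that the two style logits are $t_1$ and $-t_0$. Then (6) reads
$$a_1(3+e^{t_1})=3\eta\hat w^{(1)},\qquad a_0(1+3e^{t_0})=\eta\hat w^{(0)}.\tag{11}$$
Both weights lie between $W(1/6)$ and $B$, and $\eta=O(1)$. So $a_b=\Theta(\eta)$ and $t_b=(1+o(1))a_b>0$.

Write $t_1=3\rho t_0$. We claim that $\rho\le1-c_2$ for a constant $c_2>0$. We may assume $\rho>1/3$. Then $3(1-e^{-t_1})>1-e^{-t_0}$, which is equivalent to $g_1(t_1)<g_0(-t_0)$. So style 1 lies strictly below style 0, and $\hat w^{(1)}/\hat w^{(0)}\le1-c_1/B$.

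Convexity gives $e^{t_1}-1\ge3\rho(e^{t_0}-1)$, so $3+e^{t_1}\ge\min(1,\rho)(1+3e^{t_0})$. By (11),
$$1-\frac{c_1}B\ge\frac{\hat w^{(1)}}{\hat w^{(0)}}\ge(1-o(1))\,\rho\min(1,\rho),$$
which proves the claim.

*Step 4: the shared coordinate.* It follows that $n_1a_1-n_0a_0\le-c_3n\eta$ for a constant $c_3>0$. The $e_0$ coordinate of (6) gives
$$s\le\delta(n_1a_1-n_0a_0)+\eta E\le-(c_3-o(1))\,\eta\sqrt n .$$
Since $\eta\sqrt n\to\infty$, this contradicts $|s|\le\Lambda$. ∎

**Proof of Claim 4.** Take two prompts, one of which has mass $1/(10n)$. Use orthogonal features of norm $1/\sqrt2$ for all prompt–response pairs. At each prompt, $\lfloor1/p\rfloor\ge7N$ responses have base probability $p$, and one further response has any remaining mass. Choose one of the former to be correct, uniformly and independently at each prompt. The margin is $1/2$.

The rare prompt is unseen with probability at least $0.9$. Any policy gives probability above $1/N$ to fewer than $N$ responses. On this event, the learner therefore leaves the correct response uncovered with probability at least $6/7$. Since $0.9\cdot\frac67>\frac34$, some choice of correct responses proves the first statement.

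On the same event, offset filtering leaves the policy at the rare prompt equal to $\pi_0$ for every $\beta$ and $\eta$. That prompt is then uncovered, which proves the second statement. ∎
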